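\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sol}{\theta_{\mathrm{sol}}}

\title{The Design Complexity of Sequential Randomized Algorithms for Uncertain Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential randomized algorithms replace design samples, which are passed to a solver, with validation samples, which are only checked. We determine how far this replacement can go in the worst case over feasible convex problems with unique sampled solutions. In our model the distribution is unknown, a validation test returns one bit, and the number of tests obeys an arbitrary budget that does not depend on the problem. For $n\ge3$ variables, accuracy $\varepsilon\le1/2$ and confidence parameter $10^{-n}\le\delta\le1/10$, the least expected number of distinct design samples is of order $n^2\ln(1+1/(n\varepsilon))$. We also determine the trade-off between design samples and iterations, up to constant factors in both. In particular, the order $n/\varepsilon$ of the one-shot scenario approach cannot be improved if $\varepsilon\ge1/n$, or if the number of iterations is below a small constant times $n$. The upper bound is attained by an algorithm that reuses one multisample and returns exactly the scenario solution. The lower bound holds for every algorithm in the model, whatever its computing power.
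\end{abstract}

\section{Introduction}

Randomization is a standard tool for the design of uncertain systems \cite{tempo}. For a convex problem with $n$ design variables, the scenario approach \cite{cc05,cg08} draws $N$ samples of the uncertainty and solves one program with $N$ constraints. A sample size of order $(n+\ln(1/\delta))/\varepsilon$ gives a probability of violation at most $\varepsilon$ with confidence $1-\delta$. The resulting program may be too large to solve, although checking a given point against a sample is usually cheap.

Chamanbaz, Dabbene, Tempo, Venkataramanan and Wang \cite{source} exploit this asymmetry. Their algorithms alternate a \emph{design} step, which solves a reduced scenario program, with a \emph{validation} step. Unlike earlier sequential schemes, they need no information about a ball contained in the feasible set. They perform well in experiments, but no saving is guaranteed: samples are redrawn at every iteration, and the last iteration has full size. Later work analyzed repetitions of a program of fixed size \cite{rsd}, adapted the sample size to the observed number of support constraints \cite{gc23}, and selected small sets of scenarios with the help of statistical tests \cite{robist}.

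Behind these methods lies a basic question. \emph{If validation is free and nothing is known about the geometry of the problem, how many design samples are needed, and in how many iterations?} We answer it up to absolute constants. The answer is a worst case over feasible convex problems with unique sampled solutions and an unknown distribution, for $n\ge3$, $\varepsilon\le1/2$ and $10^{-n}\le\delta\le1/10$. Each validation test returns one bit, and the budget of tests is arbitrary but independent of the problem. Let
\begin{equation}\label{eq:phi}
\Phi(r)\doteq n^2r\left[\Big(1+\frac1{n\varepsilon}\Big)^{1/r}-1\right],\qquad
\Phi(\infty)\doteq n^2\ln\Big(1+\frac1{n\varepsilon}\Big).
\end{equation}
This function decreases from $\Phi(1)=n/\varepsilon$ to $\Phi(\infty)$. With $k_t$ iterations, the optimal expected number of design samples lies between $\Phi(\lceil Ck_t/n\rceil)/C$ and $C\Phi(\lceil k_t/n\rceil)$, where $C$ is an absolute constant. Validation can therefore make the dependence on $1/\varepsilon$ logarithmic. However, it gains at most a constant factor unless $\varepsilon$ is small compared with $1/n$ and the number of iterations is at least of order $n$.

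The closest earlier algorithms are those of Clarkson \cite{clarkson}, in the forms analyzed in \cite{gw,bg}. One reduces a program with $N$ constraints to $n+1$ nested programs of expected size $O(n\sqrt N)$. The other solves an expected $O(n\log N)$ freshly sampled programs of size $O(n^2)$, and so passes $O(n^3\log N)$ constraints to the solver in total. See \cite{akz} for a trade-off with the number of rounds and \cite{ov} for a recent extension. Our algorithm combines Clarkson's reweighting with the leave-one-out analysis of G\"artner and Welzl \cite{gw}. For $N\ge2n^2$, it lowers the expected number of distinct constraints to $O(n^2\log(N/n^2))$.

The main contribution is the lower bound. The lower bounds of \cite{akz} concern streaming and communication in fixed dimension. The $\Omega(n/\varepsilon)$ bound for testing feasibility in \cite{es} charges for every constraint examined, so it does not apply when validation is free. We know of no earlier bound that matches the number of design samples, or of iterations, against all algorithms with free validation.

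Section~\ref{sec:form} defines the model. Section~\ref{sec:main} presents the results and Section~\ref{sec:num} illustrates them. The proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:form}

We wish to minimize $c^T\theta$ over $\theta\in\Theta\subset\mathbb R^n$ subject to $f(\theta,q)\le0$, where $q\in\mathbb Q$ is random. Measurability is assumed as usual, and $[m]\doteq\{1,\dots,m\}$.

\begin{definition}[Probability of Violation]
For $\theta\in\Theta$, let $V(\theta)\doteq\Pr\{f(\theta,q)>0\}$.
\end{definition}

\subsection{The Scenario Approach}

Given samples $q^{(i)}$ and a finite index set $S$, the scenario program is
\begin{equation}\label{eq:scen}
\widehat\theta(S)\doteq\arg\min_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad f(\theta,q^{(i)})\le0,\ i\in S.
\end{equation}

\begin{assumption}[Convexity]\label{as:conv}
The set $\Theta$ is closed and convex, and $f(\cdot,q)$ is continuous and convex for every $q$.
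\end{assumption}

\begin{assumption}[Feasibility and Uniqueness]\label{as:uniq}
There is a set of probability one such that, for every finite, possibly empty, list of samples from it, program \eqref{eq:scen} has a feasible set with nonempty interior and a unique solution.
\end{assumption}

We use two known facts, both valid under these assumptions.

\begin{lemma}[\cite{cg08,cal10}]\label{lem:scen}
If $q^{(1)},\dots,q^{(N)}$ are i.i.d., $N\ge n$, and
\begin{equation}\label{eq:binom}
\sum_{i=0}^{n-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}\le\delta,
\end{equation}
then $V(\widehat\theta([N]))\le\varepsilon$ with probability at least $1-\delta$. Inequality \eqref{eq:binom} holds for
\begin{equation}\label{eq:N}
N=\left\lceil\frac2\varepsilon\Big(n+\ln\frac1\delta\Big)\right\rceil.
\end{equation}
\end{lemma}

A \emph{basis} of $S$ is a minimal subset $B\subseteq S$ with $\widehat\theta(B)=\widehat\theta(S)$. Every element of $B$ is a support constraint of the program on $B$, so the bound on support constraints gives the second fact.

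\begin{lemma}[\cite{cc05}]\label{lem:basis}
Every basis has at most $n$ elements.
\end{lemma}

\subsection{Design Complexity}

An algorithm knows $\Theta$, $c$, $\mathbb Q$ and $f$, but not the distribution of $q$. It may randomize and compute without limit. It has access to the uncertainty through three operations, which it may interleave adaptively.
\begin{itemize}
\item \emph{Draw.} A new independent sample is stored, but not shown to the algorithm.
\item \emph{Validation test.} The algorithm chooses a stored sample $q$, a point $\theta\in\Theta$ and a level $\nu\in\mathbb R$. It learns whether $f(\theta,q)\le\nu$.
\item \emph{Design step.} The algorithm chooses a set of stored samples, and these are disclosed in full.
\end{itemize}
Disclosed samples are called \emph{design samples}, and $N_d$ is their total number. A sample used in several programs is counted once.

\begin{definition}[Design Complexity]\label{def:dc}
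Fix $n,\varepsilon,\delta$ and $k_t\in\{1,2,\dots,\infty\}$. An algorithm is \emph{admissible} if there is an integer $Q$ such that, on every problem in $\mathbb R^n$ satisfying Assumptions \ref{as:conv} and \ref{as:uniq},
\begin{enumerate}
\item it makes at most $k_t$ design steps and at most $Q$ draws and tests;
\item it returns $\sol\in\Theta$, and $V(\sol)\le\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
The \emph{design complexity} $\mathcal D(n,\varepsilon,\delta,k_t)$ is the infimum over admissible algorithms of the supremum of $\E N_d$ over these problems.
\end{definition}

The scenario approach and the algorithms of \cite{source}, run with fixed sample sizes, fit this model. They use only $\nu=0$. Other levels allow $f(\theta,q)$ to be evaluated to any fixed number of digits.

The budget $Q$ may be any function of $n,\varepsilon,\delta,k_t$. Some budget is needed, since otherwise one could validate a dense sequence of points until one passes. Definition~\ref{def:dc} imposes nothing on the cost $c^T\sol$, which only strengthens the lower bound. Our algorithm attains the same cost as the scenario approach.

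\section{Optimal Sequential Randomized Algorithms}\label{sec:main}

\subsection{An Algorithm with Sample Reuse}

Algorithm~\ref{alg} draws a single multisample and gives each sample a random \emph{patience}. A sample becomes a design sample when the number of candidates that have violated it reaches its patience.

\begin{algorithm}
\caption{\textsc{Sequential Design with Random Patience}}\label{alg}
\begin{enumerate}
\item \textsc{Initialization.} Choose an integer $r\ge1$, a real $\rho>1$ and $N$ as in Lemma~\ref{lem:scen}. Draw $q^{(1)},\dots,q^{(N)}$. Independently, draw i.i.d.\ patiences $\pi_i\in\{0,\dots,r-1\}$ with
\[
\Pr\{\pi_i\le a\}=\rho^{\,a+1-r},\qquad a=0,\dots,r-1.
\]
Set $k=1$ and $m_i=0$ for all $i$.
\item \textsc{Design.} Set $S_k=\{i:m_i\ge\pi_i\}$ and compute $\theta^k=\widehat\theta(S_k)$.
\item \textsc{Validation.} If $f(\theta^k,q^{(i)})\le0$ for all $i\in[N]$, return $\sol=\theta^k$.
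\item \textsc{Update.} Add one to $m_i$ for every violated sample. Set $k=k+1$ and go to step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let Assumptions \ref{as:conv} and \ref{as:uniq} hold, and let $d\le n$ bound the size of every basis. Algorithm~\ref{alg} stops within $d(r-1)+1$ iterations and returns $\widehat\theta([N])$. Hence $V(\sol)\le\varepsilon$ with probability at least $1-\delta$. Moreover,
\begin{equation}\label{eq:upper}
\E N_d\le N\rho^{1-r}+\rho\,d\,\big(d(r-1)+1\big).
\end{equation}
In particular, if $N>n^2$ and $\rho=(N/n^2)^{1/r}$, then $\E N_d\le(r+1)n^2(N/n^2)^{1/r}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:alg}.\end{IEEEproof}

\begin{remark}
For $r=1$, Algorithm~\ref{alg} is the scenario approach. For $r=2$, it is essentially the algorithm of \cite{gw}. For larger $r$, each violation multiplies a sampling threshold by $\rho$, as in \cite{clarkson,akz}, but the random choices are made only once. The iterations are then dependent, and the proof treats the whole sequence of candidates at once.
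\end{remark}

\begin{remark}[Few Support Constraints]
The choice $\rho=2$, $r=1+\lceil\log_2N\rceil$ gives $\E N_d\le1+2d(d\lceil\log_2N\rceil+1)$, and $d$ need not be known. Problems with small bases are thus solved with small programs, even when $n$ is large.
\end{remark}

\subsection{A Lower Bound for All Admissible Algorithms}

\begin{theorem}\label{th:lower}
There is an absolute constant $\zeta\in(0,1/2)$ with the following property. Let $n\ge3$ and $\delta\le1/10$. Let $D=2^{h+1}-1$, where $h\ge0$ is the largest integer for which $2D+1\le n$, so that $D\ge n/6$. Suppose that the integers $K,L\ge1$ and the real $\rho\ge2$ satisfy
\begin{equation}\label{eq:param}
\big(K=1,\ \ \rho^{L-1}\varepsilon\le\tfrac12\big)\qquad\text{or}\qquad
\big(2\le K\le\zeta D,\ \ K\rho^{L-1}\varepsilon\le\zeta\big).
\end{equation}
Then, for every $k_t$,
\begin{equation}\label{eq:low1}
\mathcal D(n,\varepsilon,\delta,k_t)\ge\frac{DKL}{400}.
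\end{equation}
If in addition $k_t\le K(L-1)/2$, then
\begin{equation}\label{eq:low2}
\mathcal D(n,\varepsilon,\delta,k_t)\ge\frac{(\rho-1)DK(L-1)}{1600}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\begin{remark}[Idea of the Proof]
We place $K$ independent search problems in the same $D$ coordinates, at successive scales. A sample prescribes some digits of one coordinate at one scale, without disclosing the digits at other scales. Such a prescription is not convex. We make it convex by relaxing it according to how far some other coordinates are from a valid codeword. The codewords come from Shamir's secret sharing \cite{shamir}. Their redundancy keeps the problem feasible, and their secrecy forces an algorithm to treat a constant fraction of the coordinates at every scale.
\end{remark}

\begin{remark}[Scope]
In the hard problems, each sample imposes finitely many, but very many, linear inequalities. The problems are extremely ill-conditioned, to a degree that depends on $Q$. The theorem therefore concerns guarantees that, like Lemma~\ref{lem:scen}, hold for all convex problems. It bounds the total number of design samples, and not the size of an individual program. We have not optimized the constants, and our $\zeta$ is very small.
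\end{remark}

\subsection{Number of Iterations and Overall Complexity}

The two bounds combine into the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $n\ge3$, $0<\varepsilon\le1/2$, $10^{-n}\le\delta\le1/10$ and $k_t\in\{1,2,\dots,\infty\}$,
\[
\frac1C\,\Phi\Big(\Big\lceil\frac{Ck_t}n\Big\rceil\Big)\ \le\ \mathcal D(n,\varepsilon,\delta,k_t)\ \le\ C\,\Phi\Big(\Big\lceil\frac{k_t}n\Big\rceil\Big),
\]
where $\Phi$ is defined in \eqref{eq:phi}. Algorithm~\ref{alg} attains the upper bound.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

In this range of parameters there are three consequences.
\begin{enumerate}
\item If $k_t\le n/C$, the design complexity is of order $n/\varepsilon$, however small $\varepsilon$ is.
\item If $\varepsilon\ge1/n$, it is of order $n/\varepsilon$, however large $k_t$ is.
\item With unrestricted iterations, it is of order $n^2\ln(1+1/(n\varepsilon))$. As $n\varepsilon\to0$, a number of iterations of order $n\ln(1/(n\varepsilon))$ is necessary and sufficient to attain this order.
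\end{enumerate}

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the a priori bounds of Theorem~\ref{th:alg}; no simulation is involved. The entries hold for every problem with ten variables that satisfies Assumptions \ref{as:conv} and \ref{as:uniq}.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\varepsilon$ & $N$ from \eqref{eq:N} & $r$ & Iterations, at most & $\E N_d$, at most\\
\midrule
$10^{-2}$ & $4\,764$ & $4$ & $31$ & $1\,107$\\
$10^{-4}$ & $476\,311$ & $8$ & $71$ & $2\,348$\\
$10^{-6}$ & $47\,631\,022$ & $12$ & $111$ & $3\,599$\\
\bottomrule
\end{tabular}
\caption{Guarantees of Algorithm~\ref{alg} for $n=10$, $\delta=10^{-6}$ and $\rho=3$}\label{tab}
\end{table}

The hard disk drive example of \cite{source} has $n=153$ and $\varepsilon\ge0.05$. It lies in the range $\varepsilon\ge1/n$, where only a constant factor can be gained in the worst case. Our constants are too weak to give a numerical lower bound of interest at that dimension.

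\section{Conclusions}

We have determined, up to constants and in the model of Definition~\ref{def:dc}, how many design samples and iterations a sequential algorithm needs for general uncertain convex problems. A simple algorithm attains the optimal trade-off, with the same samples and the same solution as the scenario approach. It remains open whether the lower bound holds when each sample imposes a single linear inequality.

\appendices

\section{Proof of Theorem~\ref{th:alg}}\label{app:alg}

The sets $S_k$ increase with $k$, and a sample in $S_k$ is not violated by $\theta^k$. Hence sample $i$ is violated at most $\pi_i\le r-1$ times.

Let $B$ be a basis of $[N]$. We have $c^T\theta^k\le c^T\widehat\theta([N])=c^T\widehat\theta(B)$. If $\theta^k$ satisfies all samples in $B$, uniqueness gives $\theta^k=\widehat\theta([N])$, and the algorithm stops. So every iteration except the last violates an element of $B$. There are therefore at most $T\doteq d(r-1)+1$ iterations, and the output is $\widehat\theta([N])$.

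To prove \eqref{eq:upper}, ignore the exit test and run exactly $T$ iterations. Nothing changes after the exit, so $N_d=|S_T|$. Choose a basis $B_k$ of each $S_k$. For each $i$, consider also the run of $T$ iterations from which sample $i$ is deleted. Let $w_i$ be the number of candidates of that run, counted with repetition, that violate $q^{(i)}$. Note that $w_i$ is independent of $\pi_i$. We claim that
\begin{equation}\label{eq:loo}
i\in S_T\ \Longrightarrow\ \pi_i\le w_i,\qquad\qquad
\pi_i\le w_i-1\ \Longrightarrow\ i\in B_1\cup\dots\cup B_T.
\end{equation}
The first implication holds because the two runs agree until $i$ becomes a design sample.

For the second, suppose that $i$ lies in no $B_k$. Then $B_k\subseteq S_k\setminus\{i\}$, so $\widehat\theta(S_k\setminus\{i\})=\theta^k$ for every $k$. By induction on $k$, the two runs have the same candidates. Sample $i$ is then violated $w_i$ times in the full run, and so $w_i\le\pi_i$.

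For every integer $w\ge0$, the law of the patience satisfies
\[
\Pr\{\pi_i\le w\}\le\rho^{1-r}+\rho\Pr\{\pi_i\le w-1\}.
\]
Condition on $w_i$, use \eqref{eq:loo} and sum over $i$. This gives
\[
\E|S_T|\le N\rho^{1-r}+\rho\,\E|B_1\cup\dots\cup B_T|\le N\rho^{1-r}+\rho dT.
\]
For $\rho=(N/n^2)^{1/r}$, the first term equals $\rho n^2$ and the second is at most $\rho n^2r$.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Fix an admissible algorithm with budget $Q\ge1$. We construct a random problem and bound $\E N_d$ from below, averaging over the problem as well. Some realization of the problem then satisfies the same bound. Put
\[
\chi=2^{-53},\qquad\zeta=\frac\chi{40},\qquad p=\frac1{100},\qquad
\alpha=\frac1{4000\,QLK^2},\qquad M=\alpha^{-2}.
\]
The elements of $[D]$ are called \emph{sites}, and those of $[K]$ are called \emph{layers}.

\subsection{Records}

We define finite sets $\Omega_1,\dots,\Omega_K$ of \emph{records}, in this order. A \emph{history} of length $j$ is an element $\eta$ of $\Omega_1\times\dots\times\Omega_j$. Its initial parts are denoted by $\eta_{<s}$ and $\eta_{\le s}$. Let $H_j$ be the number of histories of length $j-1$, with $H_1=1$, and let
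\begin{equation}\label{eq:Z}
Z_j=2^{Q+3}DLH_j/\alpha.
\end{equation}
The \emph{head} of a record in $\Omega_j$ consists of
\begin{itemize}
\item a \emph{key} in $[M]$;
\item a partition of the sites into \emph{blocks} $B_0,\dots,B_h$ with $|B_t|=2^t$, where a site in $B_t$ is said to have \emph{rank} $t$;
\item \emph{digits} $\xi_{i,1},\dots,\xi_{i,L}\in\{0,\dots,Z_j-1\}$ for every site $i$.
\end{itemize}

A record is a head together with polynomials $g_h,\dots,g_0$. Here $g_t$ has degree less than $e_t\doteq\lceil2^{t-1}\rceil$ and coefficients in a prime field $\mathbb F_{P_t}$. We require that $g_h(0)$ encode the head, and that $g_t(0)$ encode $g_{t+1}$ for $t<h$. For each layer, the primes $P_h,\dots,P_0>D$ are chosen in this order, large enough for injective encodings to exist, and these encodings are fixed. The \emph{share} of a site $i\in B_t$ is $g_t(i)$.

A \emph{random record} is uniform on $\Omega_j$. Thus the key, the partition, the digits and the nonconstant coefficients are independent and uniform. We use the two standard properties of secret sharing \cite{shamir}.
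\begin{itemize}
\item[(S1)] If $e_t$ sites have rank $t$ and equal shares in two records of $\Omega_j$, then the records have the same head and the same shares at all sites of rank at least $t$.
\item[(S2)] Given the head of a random record, the shares of any set of sites containing fewer than $e_t$ elements of each block $B_t$ are independent and uniform in their fields.
\end{itemize}
For (S1), interpolation determines $g_t$, which determines $g_{t+1},\dots,g_h$ and the head. For (S2), given the head and $g_h,\dots,g_{t+1}$, the values of $g_t$ at fewer than $e_t$ nonzero points are independent and uniform.

\subsection{Intervals}

For an interval $I=[a,a+w]$, write $a_I=a$ and $|I|=w$. A letter $x$ from an alphabet $\{0,\dots,Z-1\}$ selects the cell
\[
I[x]=\Big[a+\frac{2x}{2Z}w,\ a+\frac{2x+1}{2Z}w\Big].
\]
The gap between consecutive cells equals their length.

The \emph{word} of site $i$ in a record of $\Omega_j$ consists of its $L$ digits and one last letter. This letter encodes the rank and the share of $i$ injectively, in an alphabet of size $Y_j$. Selecting cells successively along a word shrinks an interval by the factor $\gamma_j=(2Z_j)^{-L}(2Y_j)^{-1}$. Set $\beta_K=1$ and, for $j=K,\dots,1$,
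\begin{equation}\label{eq:scales}
\sigma_{j,t}=\Big(\frac{\gamma_j\beta_j}{2KD}\Big)^{h-t}\quad(0\le t\le h),\qquad
\beta_{j-1}=\gamma_j\sigma_{j,0}\beta_j.
\end{equation}

Every history $\eta$ assigns an interval $I_i(\eta)$ to every site $i$. The empty history assigns $[0,1]$. To append a record of $\Omega_j$, select cells along the word of $i$. Then shrink the last cell toward its left endpoint by the factor $\sigma_{j,t}$, where $t$ is the rank of $i$ in that record. The length is thus multiplied by $\gamma_j\sigma_{j,t}$.

If $\eta,\eta'$ have length $s$ and the words of site $i$ differ in some layer, then
\begin{equation}\label{eq:sep}
\operatorname{dist}\big(I_i(\eta),I_i(\eta')\big)\ge\gamma_s|I_i(\eta_{<s})|.
\end{equation}
Indeed, let $s'$ be the first such layer. The two intervals lie in different cells of one subdivision in that layer. Their distance is therefore at least $\gamma_{s'}|I_i(\eta_{<s'})|\ge\gamma_s|I_i(\eta_{<s})|$.

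\subsection{The Random Problem}

Write the first $2D$ coordinates of $\theta$ as pairs $y_i=(u_i,v_i)$. The cost is $\theta_n$, and
\[
\Theta=\big\{\theta:\ \theta_1,\dots,\theta_{n-1}\in[0,1],\ \ u_i^2\le v_i\ (i\in[D]),\ \ \theta_1^2+\dots+\theta_{n-1}^2\le\theta_n\le n\big\}.
\]
For an interval $I$, the function
\[
\varphi_I(u,v)=v-2a_Iu+a_I^2=(u-a_I)^2+(v-u^2)
\]
is affine, and $\varphi_I(y_i)\ge0$ on $\Theta$.

For every layer $j$ and every $\kappa\in[M]^{j-1}$, draw an independent random record $T_j(\kappa)\in\Omega_j$. These \emph{tables} determine the distribution of $q$ as follows. To generate a sample, first draw a \emph{label}, independently of the tables. The label consists of a uniform pair $(i,j)\in[D]\times[K]$ and of independent \emph{depths} $\ell(\kappa)\in[L]$, one for each $\kappa\in[M]^{j-1}$, with
\[
\Pr\{\ell(\kappa)>\lambda\}=\rho^{-\lambda},\qquad\lambda=0,\dots,L-1.
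\]
For such a depth and $0\le\lambda<L$,
\begin{equation}\label{eq:geom}
\E[\ell-\lambda-1\mid\ell>\lambda]\le\frac1{\rho-1}.
\end{equation}
The sample $q$ lists the label and, for every $\kappa$, the first $\ell(\kappa)$ digits of site $i$ in $T_j(\kappa)$. When $\ell(\kappa)=L$, it lists the entire word. Let $\mathbb Q$ be the finite set of all lists that can arise, over all tables.

We now define $f(\theta,q)$ for a sample with pair $(i,j)$. Call a history $\eta$ of length $j-1$ \emph{eligible} if $i$ has positive rank in each of its records. Let $\kappa(\eta)$ be the vector of its keys. Define an interval $J(\eta,q)$ from the part of $q$ indexed by $\kappa=\kappa(\eta)$:
\[
J(\eta,q)=
\begin{cases}
I_i(\eta)[\xi_{i,1}]\cdots[\xi_{i,\ell(\kappa)}],&\ell(\kappa)<L,\\
I_i\big(\eta,T_j(\kappa)\big),&\ell(\kappa)=L.
\end{cases}
\]
For $s<j$, let $t$ be the rank of $i$ in the $s$th record of $\eta$, and put
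\[
A_{i,s}(\eta,\theta)=\min_E\ \frac1{|E|}\sum_{i'\in E}\frac{\varphi_{I_{i'}(\eta_{\le s})}(y_{i'})}{|I_{i'}(\eta_{\le s})|^2},
\qquad
\mu_i(\eta)=\frac{(|I_i(\eta)|\,\beta_{j-1})^2}{2K}.
\]
Here $E$ ranges over the subsets of size $e_{t-1}$ of the block $B_{t-1}$ of that record. Finally, let
\begin{equation}\label{eq:f}
f(\theta,q)=\max_{\eta\ \mathrm{eligible}}\Big\{\varphi_{J(\eta,q)}(y_i)-|J(\eta,q)|^2-\mu_i(\eta)\sum_{s<j}A_{i,s}(\eta,\theta)\Big\}.
\end{equation}
Each $A_{i,s}$ is concave in $\theta$ and nonnegative on $\Theta$, so Assumption~\ref{as:conv} holds. The objects $\Theta,c,\mathbb Q,f$ do not depend on the tables. The maximum runs over all eligible histories, so a sample of layer $j$ depends on no table other than $T_j$.

The \emph{true history} $\eta^*=(\omega_1^*,\dots,\omega_K^*)$ is defined recursively by
\[
\kappa_j^*=\kappa(\eta^*_{<j}),\qquad\omega_j^*=T_j(\kappa_j^*).
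\]
The index $\kappa_j^*$ depends only on earlier tables. Hence $\omega_j^*$ is a random record, independent of the other tables and of the other entries of $T_j$. Also, $\omega_1^*,\dots,\omega_K^*$ are independent.

\begin{lemma}\label{lem:feas}
Assumption~\ref{as:uniq} holds for every realization of the tables.
\end{lemma}

\begin{IEEEproof}
Choose $\theta^*\in\Theta$ with $u_i^*$ the midpoint of $I_i(\eta^*)$ and $v_i^*=(u_i^*)^2$. We show that every term of \eqref{eq:f} is negative at $\theta^*$, for every sample of positive probability. Since $\Theta$ is a convex body, all feasible sets then have nonempty interior. The solution is unique because the program minimizes the strictly convex function $\theta_1^2+\dots+\theta_{n-1}^2$ over a compact convex set.

Fix a sample with pair $(i,j)$ and an eligible $\eta=(\omega_1,\dots,\omega_{j-1})$. Write $J=J(\eta,q)$. Call a layer $s<j$ \emph{faithful} if $\omega_s$ and $\omega_s^*$ have the same head and the same share at $i$.

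If all layers are faithful, then $\kappa(\eta)=\kappa_j^*$ and $I_i(\eta)=I_i(\eta^*_{<j})$. Thus $J\supseteq I_i(\eta^*)$ and $\varphi_J(y_i^*)<|J|^2$, as required.

Otherwise, let $s$ be the first unfaithful layer, let $t\ge1$ be the rank of $i$ in $\omega_s$, and let $w=|I_i(\eta_{<s})|$. The interval $I_i(\eta_{<s})=I_i(\eta^*_{<s})$ contains both $u_i^*$ and $a_J$. Hence $\varphi_J(y_i^*)\le w^2$.

By (S1), every set $E$ in the definition of $A_{i,s}$ contains a site $i'$ whose words in $\omega_s$ and $\omega_s^*$ differ, since otherwise $s$ would be faithful. By \eqref{eq:sep}, the distance from $u_{i'}^*$ to $I_{i'}(\eta_{\le s})$ is at least
\[
\gamma_s|I_{i'}(\eta_{<s})|=|I_{i'}(\eta_{\le s})|/\sigma_{s,t-1}.
\]
Therefore $A_{i,s}(\eta,\theta^*)\ge1/(D\sigma_{s,t-1}^2)$. On the other hand, \eqref{eq:scales} gives
\[
|I_i(\eta)|\,\beta_{j-1}\ge|I_i(\eta_{\le s})|\,\beta_s=w\gamma_s\sigma_{s,t}\beta_s=2KDw\,\sigma_{s,t-1}.
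\]
It follows that $\mu_i(\eta)A_{i,s}(\eta,\theta^*)\ge2KDw^2>w^2$, and the term is negative.
\end{IEEEproof}

\subsection{Points with Small Probability of Violation}

We say that $\theta$ \emph{pins} site $i$ in layer $j$ if $\varphi_I(y_i)\le2|I|^2$ for $I=I_i(\eta^*_{\le j})$.

\begin{lemma}\label{lem:pin}
With probability at least $0.99$ over the tables, every $\theta\in\Theta$ with $V(\theta)\le\varepsilon$ pins at least $D/2$ sites in every layer.
\end{lemma}

\begin{IEEEproof}
Consider the samples with pair $(i,j)$ and $\ell(\kappa_j^*)=L$. They have total probability $\rho^{1-L}/(DK)$. If $\eta^*_{<j}$ is eligible for $i$, they all have the same term for this history in \eqref{eq:f}. Let $F$ be the set of sites for which such a term is positive at $\theta$ in some layer. Then $|F|\le DK\rho^{L-1}\varepsilon$.

If $K=1$, every site outside $F$ is pinned, and $|F|\le D/2$ by \eqref{eq:param}. Assume from now on that $K\ge2$. Then $|F|\le\zeta D$, $K\le\zeta D$ and $\chi D\ge80$. All blocks below belong to the true records.

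\emph{An event for the tables.} A \emph{prefix} of a layer is a set $B_0\cup\dots\cup B_t$. For prefixes $W_1,\dots,W_m$ of the first $m$ layers, let $S=\sum_s|W_s|$, and call $S-|\bigcup_sW_s|$ their \emph{overlap}. Let $\mathcal E$ be the event that the overlap is at most $S/16$ for every such family with $\chi D\le S\le10\chi D$.

For prescribed sizes, the prefixes are independent uniform subsets. Expose their elements one at a time. Each falls in an earlier prefix with conditional probability at most $S/(D-S)\le20\chi\le2^{-48}$. So the overlap exceeds $S/16$ with probability at most $2^S2^{-3S}$. There are at most $2^S$ sequences of positive sizes with sum $S$. Hence $\Pr(\mathcal E^c)\le\sum_{S\ge80}2^{-S}<0.01$. Assume that $\mathcal E$ holds.

\emph{The unpinned sites.} Let $U_j$ be the set of sites that $\theta$ does not pin in layer $j$. Let $t_j$ be the largest $t\in[h]$ such that block $B_{t-1}$ of layer $j$ has fewer than $e_{t-1}$ sites pinned in that layer, with $t_j=0$ if there is none. Let $W_j=B_0\cup\dots\cup B_{t_j}$ in layer $j$. If $t_j\ge1$, more than half of $B_{t_j-1}$ is unpinned. In either case,
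\begin{equation}\label{eq:W}
|W_j|\le1+8|W_j\cap U_j|.
\end{equation}
We also have
\begin{equation}\label{eq:U}
U_j\subseteq F\cup W_1\cup\dots\cup W_{j-1}.
\end{equation}
Indeed, for a site $i$ outside the right-hand side, $\eta^*_{<j}$ is eligible and $A_{i,s}(\eta^*_{<j},\theta)\le2$ for all $s<j$. With $I=I_i(\eta^*_{\le j})$, the fact that $i\notin F$ gives
\[
\varphi_I(y_i)\le|I|^2+2K\mu_i(\eta^*_{<j})=|I|^2+\big(|I_i(\eta^*_{<j})|\,\beta_{j-1}\big)^2\le2|I|^2.
\]

Suppose that some partial sum $S=|W_1|+\dots+|W_m|$ is at least $\chi D$, and take the first. By \eqref{eq:W} and \eqref{eq:U},
\[
S\le\chi D+1+8(\zeta D+\chi D)\le10\chi D.
\]
By \eqref{eq:U}, the sum $\sum_{j\le m}|W_j\cap U_j|$ is at most $|F|$ plus the overlap. Summing \eqref{eq:W} and using $\mathcal E$, we get $S\le K+8|F|+S/2$. Thus $S\le18\zeta D<\chi D$, a contradiction. All partial sums are therefore below $\chi D$, and \eqref{eq:U} gives $|U_j|\le(\zeta+\chi)D\le D/2$.
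\end{IEEEproof}

\subsection{What the Algorithm Can Learn}

Generate $Q$ labels and the internal randomness of the algorithm in advance. After discarding design steps that disclose nothing new, there are at most $k\doteq\min\{k_t,Q\}$ of them.

The \emph{true depth} of a sample of layer $j$ is $\ell(\kappa_j^*)$. At any moment, let $\lambda_{ij}$ be the largest true depth of a disclosed sample with pair $(i,j)$, or $0$ if there is none. Site $i$ is \emph{complete} in layer $j$ when $\lambda_{ij}=L$. Layer $j$ is \emph{unlocked} when some block $B_t$ of $\omega_j^*$ contains at least $e_t$ complete sites.

Let $\tau_j$ be the number of the design step that unlocks layer $j$, with $\tau_j=k$ if no step does. Put $\bar\tau_j=\max_{s\le j}\tau_s$ and $\bar\tau_0=0$. A disclosed sample with pair $(i,j)$ and true depth $\ell$ has \emph{excess} $\max\{0,\ell-\lambda_{ij}-1\}$, where $\lambda_{ij}$ is taken at the start of the step that discloses it. For each layer $j$, define:
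\begin{itemize}
\item $N_j$, the total number of its design samples;
\item $\Gamma_j$, the set of its sites completed in steps $1,\dots,\tau_j$;
\item $X_j$, the total excess of its samples disclosed in steps $1,\dots,\tau_j$;
\item $X_j'$, the sum of $\ell(\kappa_j^*)-1$ over its samples disclosed in steps $1,\dots,\bar\tau_{j-1}$.
\end{itemize}

\begin{lemma}\label{lem:info}
For every layer $j$,
\begin{enumerate}
\item[(a)] $\Pr\{|\Gamma_j|>pD\}\ge3/4$;
\item[(b)] $\E X_j\le\E N_j/(\rho-1)+2\alpha QL$;
\item[(c)] $\E X_j'\le\E N_j/(\rho-1)+3\alpha QL(j-1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{The coarse run.} Fix $j$, and let the digits $\xi$ be those of $\omega_j^*$. For an incomplete site $i$ and a history $\eta$ of length $j-1$, the \emph{next cell} is
\[
G_i(\eta)=I_i(\eta)[\xi_{i,1}]\cdots[\xi_{i,\lambda_{ij}+1}].
\]
The \emph{coarse run for layer $j$} differs from the real run in two ways. First, consider a test on a sample with pair $(i,j)$ and true depth greater than $\lambda_{ij}$. It is answered with $G_i(\eta)$ in place of its subinterval $J(\eta,q)$, in all terms of \eqref{eq:f} with $\kappa(\eta)=\kappa_j^*$. Second, the run stops as soon as the algorithm selects a design step that unlocks layer $j$. That step is counted in the quantities above, but its samples are not shown. If the algorithm is undefined on a transcript, or would exceed its budgets, we let it halt with a fixed output.

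The coarse run uses a share of $\omega_j^*$ only when its site is complete, and it uses fewer than $e_t$ shares from each block $B_t$. By (S2), the conditional probability of each transcript, given the head and all other randomness, is unchanged if the shares of $\omega_j^*$ are replaced by independent uniform field elements. We make this replacement in all calculations on the coarse run.

\emph{Comparison with the real run.} In a test at $(\theta,\nu)$, the term of $\eta$ is at most $\nu$ exactly when
\begin{equation}\label{eq:test}
(u_i-a_J)^2\le|J|^2+R,\qquad R\doteq\nu+\mu_i(\eta)\sum_{s<j}A_{i,s}(\eta,\theta)-(v_i-u_i^2).
\end{equation}
The number $R$ does not depend on $J$. Put $b=\sqrt{\max\{R,0\}}$ and $G=G_i(\eta)$. Call a test \emph{critical} if, for some modified term, one of the points $u_i\pm b$ is within distance $|G|$ of $G$.

For a modified term of a noncritical test, there are two possibilities. If $G\subset(u_i-b,u_i+b)$, then \eqref{eq:test} holds for every $J\subseteq G$. Otherwise $G$ is at distance greater than $|G|$ from $[u_i-b,u_i+b]$, and \eqref{eq:test} fails for every $J\subseteq G$. So the real and coarse answers agree.

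Call an output of the coarse run \emph{critical} if, for some incomplete site $i$, the coordinate $u_i$ is within distance $|G|$ of $G=G_i(\eta^*_{<j})$. A noncritical output pins no incomplete site in layer $j$. Indeed, $I=I_i(\eta^*_{\le j})$ lies in $G$ and has length at most $|G|/2$, and pinning implies $|u_i-a_I|\le\sqrt2\,|I|$.

Fix $i$ and $\lambda<L$, and condition on all randomness except $\xi_{i,\lambda+1}$. While $\lambda_{ij}\le\lambda$, the coarse run depends on this digit only through at most $Q$ binary answers. Thus at most $2^{Q+1}$ different tests and outputs can occur while $\lambda_{ij}=\lambda$. A point is within one cell length of at most two cells. So each of these tests and outputs is critical on account of site $i$ for at most $4H_j$ values of the digit. By \eqref{eq:Z} and a union bound over $i$ and $\lambda$, something critical occurs with probability at most
\[
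DL\cdot2^{Q+1}\cdot4H_j/Z_j=\alpha.
\]
Outside this event, the two runs agree until the coarse run ends.

\emph{Proof of (a).} In the coarse run, list the sites in order of completion, breaking ties by index, and append the remaining sites. A rank is first used when its site is completed, and the pairs of ranks and shares are exchangeable. The ranks along the list are therefore drawn uniformly without replacement. The probability that layer $j$ is unlocked with at most $pD$ complete sites is at most
\[
\sum_{t=0}^h\binom{2^t}{e_t}p^{e_t}\le p+\sum_{t\ge1}(4p)^{e_t}<0.06.
\]
Suppose instead that the layer is never unlocked. If nothing critical occurs, $V(\sol)\le\varepsilon$, and the event of Lemma~\ref{lem:pin} holds, then at least $D/2$ sites are complete. By Lemma~\ref{lem:feas}, $V(\sol)>\varepsilon$ has probability at most $\delta$. Hence
\[
\Pr\{|\Gamma_j|\le pD\}\le0.06+\alpha+\delta+0.01\le1/4.
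\]

\emph{Proof of (b).} Work in the coarse run. Fix a sample with pair $(i,j)$ and condition on all randomness except its true depth $\ell$. Let $O$ be the event that the sample is selected in a design step that starts with $\lambda_{ij}<\ell$. Outside $O$ it contributes no excess.

The runs with true depths $\ell$ and $L$ agree as long as the sample is undisclosed and $\lambda_{ij}<\ell$. Suppose that the run with depth $L$ selects the sample in a step that starts with $\lambda_{ij}=\lambda<L$. Then $O=\{\ell>\lambda\}$, and on $O$ the excess is $\ell-\lambda-1$. In all other cases $O$ is empty. By \eqref{eq:geom}, the expected excess is at most $\Pr(O)/(\rho-1)$.

Let $N_j^0\le N_j$ count the samples of layer $j$ selected in steps $1,\dots,\tau_j$. Summing over samples shows that $X_j-N_j^0/(\rho-1)$ has nonpositive mean in the coarse run. Its absolute value is at most $QL$, so its mean in the real run is at most $2\alpha QL$.

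\emph{Proof of (c).} For $s<j$, let $\Lambda_s$ be the set of samples of layer $j$ selected in the steps numbered from $\bar\tau_{s-1}+1$ to $\tau_s$. These sets partition the samples counted in $X_j'$. Writing $\ell_m$ for the depths of sample $m$, put
\[
\Delta_s=\sum_{m\in\Lambda_s}\Big(\ell_m(\kappa_j^*)-1-\frac1{\rho-1}\Big).
\]
Consider the coarse run for layer $s$, with independent shares. It never uses the key $z$ of $\omega_s^*$, since samples of other layers depend only on their labels and their own tables. The unlocking of layers $1,\dots,s$ does not involve $z$ either. Thus $\Lambda_s$ is fixed once all randomness except $z$ is fixed.

As $z$ ranges over $[M]$, the index $\kappa_j^*$ takes $M$ distinct values, because $z$ is its $s$th component. These values do not depend on the labels. For each sample $m$ of layer $j$, the average of $\ell_m(\kappa_j^*)-1$ over $z$ is therefore an average of $M$ i.i.d.\ variables in $[0,L]$. Its mean is at most $1/(\rho-1)$ by \eqref{eq:geom}, and its mean absolute deviation is at most $L/\sqrt M=\alpha L$.

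Bounding the deviations in $\Lambda_s$ by those of all samples gives $\E\Delta_s\le\alpha QL$ in the coarse run. Since $|\Delta_s|\le QL$, we have $\E\Delta_s\le3\alpha QL$ in the real run. Summing over $s<j$ proves (c).
\end{IEEEproof}

\subsection{Conclusion of the Proof}

A design step raises $\lambda_{ij}$ only if it discloses a sample with pair $(i,j)$. The increase is at most one plus the total excess of those samples. Hence $L|\Gamma_j|\le N_j+X_j$. Take expectations, use Lemma~\ref{lem:info} and $\rho\ge2$, and sum over the layers:
\[
\tfrac34\,pDKL\le2\,\E N_d+2\alpha QLK.
\]
The last term is at most $p/4$. Thus $\E N_d\ge pDKL/4$, which proves \eqref{eq:low1}.

For \eqref{eq:low2}, let $r_j=\bar\tau_j-\bar\tau_{j-1}$, so that $\sum_jr_j\le k_t$. After step $\bar\tau_{j-1}$, the value of $\lambda_{ij}$ is at most one plus the contribution of site $i$ to $X_j'$. At most $r_j$ further steps occur up to step $\tau_j$. Therefore $|\Gamma_j|(L-1-r_j)\le X_j+X_j'$. Since the right-hand side is nonnegative,
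\[
pD\Big((L-1)\,\mathbf 1\{|\Gamma_j|>pD\}-r_j\Big)\le X_j+X_j'.
\]
Taking expectations and summing over the layers, Lemma~\ref{lem:info} gives
\[
pD\Big(\tfrac34K(L-1)-k_t\Big)\le\frac{2\,\E N_d}{\rho-1}+3\alpha QLK^2.
\]
If $1\le k_t\le K(L-1)/2$, the left-hand side is at least $pDK(L-1)/4$, and $L\ge2$. The last term is at most $p/8$. Hence $\E N_d\ge(\rho-1)pDK(L-1)/16$, which is \eqref{eq:low2}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Put $x=1/(n\varepsilon)$ and $\mathcal D=\mathcal D(n,\varepsilon,\delta,k_t)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Recall that $\Phi$ is decreasing.

\emph{Upper bound.} Since $\delta\ge10^{-n}$, the value \eqref{eq:N} satisfies $2n^2x\le N\le7n^2x$. If $x\le e$, take $r=1$. Then $N_d=N\lesssim\Phi(\infty)$.

If $x>e$, take $r=\min\{\lceil k_t/n\rceil,\lfloor\ln x\rfloor\}$ and $\rho=(N/n^2)^{1/r}$. Algorithm~\ref{alg} makes at most $n(r-1)+1\le k_t$ iterations of $N$ tests each, so it is admissible. By Theorem~\ref{th:alg},
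\[
\E N_d\le14\,rn^2x^{1/r}.
\]
Since $x^{1/r}\ge e$, this is at most $28\Phi(r)$, which suffices when $r=\lceil k_t/n\rceil$. When $r=\lfloor\ln x\rfloor$, we have $x^{1/r}\le e^2$, and so $\E N_d\lesssim\Phi(\infty)$.

\emph{Lower bound.} Let $K_0=\max\{1,\lfloor\zeta D\rfloor\}$, so that $\zeta n/12\le K_0\le n$. Put $y=\zeta/(K_0\varepsilon)$, and note that $y\ge\zeta x$.

If $y<2$, take $L=1$, $\rho=2$ and $K=\max\{1,\lfloor\zeta/(2\varepsilon)\rfloor\}\le K_0$. Then \eqref{eq:param} holds and $K\ge\zeta/(4\varepsilon)$. By \eqref{eq:low1}, $\mathcal D\gtrsim n/\varepsilon=\Phi(1)$, which suffices.

Now let $y\ge2$, so that $1+x\le2y/\zeta$, and take $K=K_0$. Condition \eqref{eq:param} holds whenever $\rho^{L-1}\le y$. With $\rho=2$ and $L=1+\lfloor\log_2y\rfloor$, inequality \eqref{eq:low1} gives
\[
\mathcal D\gtrsim n^2\ln y\gtrsim\Phi(\infty).
\]
This settles the case $k_t=\infty$. For finite $k_t$, let $r=\lceil2k_t/K_0\rceil$.

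If $y^{1/r}\ge2$, apply \eqref{eq:low2} with $\rho=y^{1/r}$ and $L=r+1$. Since $\rho-1\ge\rho/2\ge(\zeta/4)(1+x)^{1/r}$, we obtain $\mathcal D\gtrsim\Phi(r)$.

If $y^{1/r}<2$, then $(1+x)^{1/r}\le4/\zeta$. The inequality $e^z-1\le ze^z$ gives $\Phi(r)\le(4/\zeta)\Phi(\infty)$, and again $\mathcal D\gtrsim\Phi(r)$.

Finally, $r\le\lceil Ck_t/n\rceil$ for every $C\ge24/\zeta$. This completes the proof.

\end{document}
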